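\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bN{\mathbb{N}}
\def\bM{\mathbb{M}}
\def\bE{\mathbb{E}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\B{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\<{\langle}
\def\>{\rangle}
\def\ffi{\varphi}
\def\eps{\varepsilon}
\def\tr{\mathrm{tr}}
\def\Tr{\mathrm{Tr}}
\def\id{\mathrm{id}}
\def\st{\mathsf{t}}
\def\bj{\mathbf{j}}
\def\bi{\mathbf{i}}
\def\vt{\mathbin{\overline\otimes}}
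\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\centerline{\LARGE Strong converse exponents of bipartite state discrimination}
\medskip
\centerline{\LARGE and an operational characterization of injectivity}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two parties, described by von Neumann algebras, test many copies of one joint normal state against
another by exchanging finite-dimensional quantum systems of unrestricted size. If the sender's
algebra is injective, one message is as good as a global measurement. We show that for every
non-injective algebra this fails already at the level of error exponents.

For an arbitrary sender, a finite-dimensional receiver and a product alternative hypothesis,
assuming that a sandwiched R\'enyi divergence of some order $\alpha>1$ is finite, we give a
single-letter formula for the one-message strong converse exponent. We also determine the Stein
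exponent in this setting. It equals the relative entropy exactly when the sender's minimal
sufficient subalgebra for the null hypothesis is injective.

If neither algebra is injective, and each party may hold an additional matrix algebra, then for
every $L$ there are states for which the exponents with $L$ and with $L+1$ messages are
arbitrarily far apart. Thus strong converse exponents characterize injectivity of von Neumann
algebras, and in the same way nuclearity of unital $C^*$-algebras.
\end{abstract}

{\baselineskip10pt
\tableofcontents
}

\section{Introduction}\label{Sec-1}

The sandwiched R\'enyi divergences $D_\alpha^*$ \cite{MDSFT,WWY} of order $\alpha>1$ take their
operational meaning from the strong converse problem of state discrimination. If $n$ copies of
$\rho$ are tested against $n$ copies of $\sigma$ with type II error probability at most $e^{-nr}$,
then the best type I success probability decays with the exponent
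\[
H_r^*(\rho\|\sigma):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl\{r-D_\alpha^*(\rho\|\sigma)\bigr\}.
\]
This is due to Mosonyi and Ogawa \cite{MO} in finite dimension. Hiai and Mosonyi \cite{HM} proved
it for injective von Neumann algebras and nuclear $C^*$-algebras, whenever some $D_\alpha^*$ is
finite, by approximation with finite-dimensional subalgebras. Injectivity later turned out to be
unnecessary. Junge and LaRacuente \cite{JL} removed it when $\rho$ is dominated by a multiple of
$\sigma$, and Hiai, Mosonyi and Tomamichel \cite{HMT} identified $D_\alpha^*$ with the regularized
measured R\'enyi divergence in every von Neumann algebra. In \cite{JL} the wider question was
raised whether, and where, information theory distinguishes injective algebras from
non-injective ones.

The method of \cite{HM} suggests where to look. Its tests depend only on a finite-dimensional part
of the system, and such a part can be sent to someone else. So the method still works when the
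system is divided between two parties, Alice and Bob, and Alice may send Bob one finite-dimensional
quantum system of any size. This is the infinite-rate limit of hypothesis testing under
communication constraints \cite{AC}. For injective algebras, and in particular for $\B(\cH)$, it is
no constraint at all. The tests of \cite{JL,HMT} are not built in this way, which leaves the
exponent of the divided problem undetermined for general algebras.

In this paper we show that the divided problem does detect injectivity. Let Alice's algebra $\M$ be
arbitrary, let Bob's be a matrix algebra, and let the alternative hypothesis be a product
$\sigma\otimes\tau$ with $\tau$ faithful. Assume that Alice's marginal $\rho_\M$ satisfies
$D_\alpha^*(\rho_\M\|\sigma)<+\infty$ for some $\alpha>1$. In Theorem \ref{T-sc} we prove that the
one-message strong converse exponent is given by the formula above with $D_\alpha^*$ replaced by a
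new single-letter quantity $D_\alpha^\to$. For a free product of $l$ copies of $\mathbb{Z}_2$,
Example \ref{E-free} exhibits states with
\[
D_\alpha^*=\log2,\qquad
D_\alpha^\to=\frac{\alpha}{\alpha-1}\log\bigl(l^{-1/\alpha}+(1-1/l)^{1/\alpha}\bigr).
\]
Under the same assumptions, Theorem \ref{T-stein} gives a Stein lemma with strong converse, and
shows that its exponent is the relative entropy if and only if the minimal sufficient subalgebra
of $\rho$ in $\M$ is injective.

A bounded amount of interaction does not restore the usual exponent if both algebras are
non-injective. After tensoring them with suitable matrix algebras, Theorem \ref{T-rounds} produces,
for every $L$, a state that is distinguished almost perfectly from the product of its marginals by
$L$ classical messages, provided that Bob sends the first one. If Alice sends the first one, then
$L$ quantum messages of any size give almost the exponent of blind guessing, over an arbitrarily
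long range of rates. The resulting characterizations of injectivity and nuclearity are Corollary
\ref{C-char} and Theorem \ref{T-nuclear}. We have no single-letter formula for correlated
alternatives, for an infinite-dimensional receiver, or for several messages, and we do not know
whether the additional matrix algebras are needed when $L\ge2$.

Several earlier ideas enter. The definition of $D_\alpha^\to$ is modelled on Pisier's factorization
formula for vector-valued $L^p$-spaces \cite{Pi1}, whose theory was developed for hyperfinite
algebras. The converse bound uses the multiplicativity theorem of \cite{DJKR}, much as in the
discrimination of a channel from a replacer \cite{CMW}. The main work is to show that this bound is
attained in an arbitrary algebra. The states in Theorem \ref{T-rounds} combine Haagerup's criterion
for injectivity \cite{Ha} with post-measurement information \cite{BWW} and pointer chasing. Pointer
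chasing is known to separate rounds when the size of the messages is limited \cite{KNTZ}; here
non-injectivity takes the place of that limit. Earlier links between injectivity and related
one-copy quantities include \cite{Ha,GGPP}. The products of matrices that describe our protocols
are those in Pisier's notion of length \cite{Pi2}, where finite length of $\cA\otimes_{\max}\B$ was
shown to force nuclearity of $\cA$ for certain $\B$, such as $\B(\ell^2)$. For error exponents one
needs bounds that hold in fixed normal states and in all tensor powers.

Three appendices contain the properties of Pisier's norm that we use, a structural lemma on
non-injective algebras, and the proof of the locking lemma behind Theorem \ref{T-rounds}.

\section{Sandwiched R\'enyi divergences and tests with finitely many messages}\label{Sec-2}

Logarithms are natural, $p':=p/(p-1)$, and $\rho_n:=\rho^{\otimes n}$. We write CP for completely
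positive and UCP for unital completely positive. Functionals on matrix algebras are identified with
their densities. For $\sigma\in\M_*^+$, let $s(\sigma)$ be its support and $h_\sigma$ its density
in Haagerup's $L^1(\M)$, so that $\sigma(x)=\tr(h_\sigma x)$. For $1<p<+\infty$ put
\[
\|x\|_{p,\sigma}:=\|h_\sigma^{1/2p}xh_\sigma^{1/2p}\|_p,\qquad x\in\M.
\]
H\"older's inequality and interpolation give, for $w,x\in\M_+$,
\begin{align}\label{F-holder}
\tr(h_\sigma^{1/2}wh_\sigma^{1/2}x)\le\|w\|_{p',\sigma}\|x\|_{p,\sigma},\qquad
\|x\|_{p,\sigma}\le\|x\|^{1/p'}\sigma(x)^{1/p}.
\end{align}
For $\alpha>1$ we use the unnormalized divergence $D_\alpha^*=\frac1{\alpha-1}\log Q_\alpha^*$.
For matrices with $s(\rho)\le s(\sigma)$ one has
$Q_\alpha^*(\rho\|\sigma)=\|\sigma^{-1/2\alpha'}\rho\sigma^{-1/2\alpha'}\|_\alpha^\alpha$, with
powers taken on the support. In general \cite[Proposition 2.3]{HM},
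\begin{align}\label{F-var}
Q_\alpha^*(\rho\|\sigma)
=\sup_{x\in\M_+}\bigl\{\alpha\rho(x)-(\alpha-1)\|x\|_{\alpha',\sigma}^{\alpha'}\bigr\}.
\end{align}
The quantity $Q_\alpha^*$ is monotone under normal UCP maps. It is multiplicative under tensor
products, and hence so is $\|\cdot\|_{p,\sigma}$ on positive elements. For states, $D_\alpha^*$
decreases to the relative entropy $D$ as $\alpha\searrow1$ if it is finite for some $\alpha>1$.
See \cite{BST,Hi,Je,KU} for these facts, and \cite{BO,Co,Ta} for injectivity and nuclearity.

\begin{definition}\label{D-tests}\rm
Let Alice and Bob have von Neumann algebras $\M$ and $\N$. An \emph{$L$-message test} is an element
$T=V^*V$ of $\M\vt\N$ with
\[
V=X_{L+1}\cdots X_2X_1,
\]
where the $X_i$ are finite rectangular matrices of norm at most $1$, $X_1$ is a single column, and
the entries of $X_i$ lie in $\M\otimes1$ for odd $i$ and in $1\otimes\N$ for even $i$. These tests
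form the set $\cT_L$. By $\cT_\infty$ we denote the set of all tests $0\le T\le1$.
\end{definition}

The matrix $X_i$ is the $i$th move. It acts on one party's system and on a finite-dimensional
workspace, which is then handed over, and any loss of norm counts as rejection. Since the size of
the workspace is unrestricted, it can also hold finite private memories, shared randomness and
finite-dimensional shared entanglement. Note that
\begin{align}\label{F-T1}
\cT_1=\{(\Phi\otimes\id)(S):\ d\in\bN,\ \Phi:\bM_d\to\M\ \text{a CP contraction},\
S\in\bM_d\otimes\N,\ 0\le S\le1\}.
\end{align}

\begin{definition}\label{D-sc}\rm
For normal states $\rho,\sigma$ on $\M\vt\N$, $r\ge0$ and $1\le L\le\infty$, let
\[
P_n^L(r):=\sup\{\rho_n(T):T\in\cT_L,\ \sigma_n(T)\le e^{-nr}\},\qquad
sc_r^L(\rho\|\sigma):=\lim_{n\to\infty}-\frac1n\log P_n^L(r).
\]
Here $\cT_L$ refers to $\M^{\vt n}$ and $\N^{\vt n}$, so each party acts on all $n$ copies jointly.
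\end{definition}

The sets $\cT_L$ contain $1$ and are stable under tensor products and under multiplication by
scalars in $[0,1]$. Hence the limit exists and equals the infimum over $n$, and
$0\le sc_r^L\le r$. The value $r$ is the exponent of blind guessing, $T=e^{-nr}1$.

\begin{lemma}\label{L-legendre}
Let $s(\rho)\le s(\sigma)$, and for $u\in[0,1]$ put
\[
\phi_L(u):=\sup_n\ \sup_{T\in\cT_L,\,\rho_n(T)>0}\ \frac1n\log\frac{\rho_n(T)}{\sigma_n(T)^u}.
\]
Then $\phi_L(u)=\sup_{r\ge0}\{ur-sc_r^L\}$. If $\phi_L(u)<+\infty$ for some $u\in(0,1)$, then
$sc_r^L=\sup_{0<u<1}\{ur-\phi_L(u)\}$ for all $r\ge0$.
\end{lemma}

\begin{proof}
The first formula follows by writing $sc_r^L$ as an infimum over $n$ and $T$ and optimizing over
$r$ first. Tensor products give $P_{2n}^L((r+r')/2)\ge P_n^L(r)P_n^L(r')$, and scaling gives
$P_n^L(r)\ge P_n^L(r')\ge e^{-n(r'-r)}P_n^L(r)$ for $r\le r'$. So $r\mapsto sc_r^L$ is convex with
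slopes in $[0,1]$, whence $sc_r^L=\max_{0\le u\le1}\{ur-\phi_L(u)\}$. As $\phi_L$ is convex and
finite at an interior point, omitting the endpoints does not change the supremum.
\end{proof}

In finite dimension the theorem of \cite{MO}, in its cutoff rate form \cite[Theorem 3.11]{HM},
therefore says that
\begin{align}\label{F-MO}
\phi_\infty(1/\alpha')=D_\alpha^*(\rho\|\sigma)/\alpha',\qquad\alpha>1.
\end{align}

\begin{proposition}\label{P-dense}
Let $\rho,\sigma$ be normal states on $\M\vt\N$ and $r\ge0$.
\begin{itemize}
\item[\rm(i)] If $\M$ is injective, then $sc_r^1=sc_r^\infty$.
\item[\rm(ii)] For arbitrary $\M$ and $\N$, $sc_r^L\searrow sc_r^\infty$ as $L\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to show that $\cT_1$, respectively $\bigcup_{L<\infty}\cT_L$, is $\sigma$-weakly dense
in $\cT_\infty$. Indeed, this then applies to all tensor powers, and the approximating tests can be
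multiplied by scalars tending to $1$ so as to meet the constraint.

(i)\enspace By Kaplansky's theorem we may take $T$ in the algebraic tensor product. Since $\M$ is
semidiscrete, there are UCP maps $\Psi_i:\M\to\bM_{d_i}$ and $\Phi_i:\bM_{d_i}\to\M$ with
$\Phi_i\Psi_i\to\id$ pointwise $\sigma$-weakly. The tests $(\Phi_i\Psi_i\otimes\id)(T)$ lie in
$\cT_1$ and converge to $T$.

(ii)\enspace Consider the unitaries in $\bM_2(\M\vt\N)$ that are finite products of contractive
matrices over $\M$ or $\N$. They include
\[
e^{ia\otimes b}=\begin{bmatrix}b&1-b\end{bmatrix}
\begin{bmatrix}e^{ia}&0\\0&1\end{bmatrix}\begin{bmatrix}b\\1-b\end{bmatrix}
\]
for self-adjoint $a\in\bM_2(\M)$ and projections $b\in\N$. By the Lie product formula and
Kaplansky's theorem they are strongly dense in the unitary group. For any test $T$, the
contraction $T^{1/2}$ is the $(1,1)$ entry of a unitary.
\end{proof}

\section{The von Neumann algebra case}\label{Sec-3}

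\subsection{The one-way R\'enyi divergence}\label{Sec-3.1}

In Sections \ref{Sec-3.1}--\ref{Sec-3.3}, $\M$ is arbitrary and $\N=\bM_k$. The null hypothesis is
a normal state $\rho$ on $\M\otimes\bM_k$ with marginal $\rho_\M$. The alternative is
$\sigma\otimes\tau$, where $\sigma$ is a normal state on $\M$ with $s(\rho_\M)\le s(\sigma)$, and
$\tau$ is a faithful state on $\bM_k$. Identity tensor factors are suppressed. For a CP map
$\Phi:\bM_d\to\M$ we write $\sigma^\Phi:=\sigma\circ\Phi$ and
$\rho^\Phi:=\rho\circ(\Phi\otimes\id)$.

For a positive $Z\in\B(\cH)\otimes\bM_k$ and $1<p<+\infty$, define
\begin{align}\label{F-norm}
\tn{Z}_p:=\sup\bigl\{\|b^*Zb\|_p:\ d\in\bN,\ b:\bC^d\to\cH,\ \|b^*b\|_p\le1\bigr\},
\end{align}
where $b^*Zb\in\bM_d\otimes\bM_k$ and the norms are Schatten norms. This is Pisier's norm of
$\B(\cH)\otimes_{\min}S_p^k$ on positive elements. The following properties are essentially
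contained in \cite{Pi1,DJKR}, and are proved in Appendix \ref{Sec-A}.

\begin{lemma}\label{L-norm}
\begin{itemize}
\item[\rm(1)] $\tn{Z}_p$ is the supremum of $\Tr(Yb^*Zb)$ over all $b:\bC^d\to\cH$ with
$\Tr\,b^*b\le1$ and all positive $Y\in\bM_d\otimes\bM_k$ with $\tn{Y}_{p'}\le1$.
\item[\rm(2)] $\tn{Z}_p$ is the same in every faithful representation of the $C^*$-algebra generated
by the entries of $Z$, and $\tn{Z_1\oplus Z_2}_p=\max\{\tn{Z_1}_p,\tn{Z_2}_p\}$.
\item[\rm(3)] $\tn{Z_1\otimes Z_2}_p\le\tn{Z_1}_p\tn{Z_2}_p$.
\end{itemize}
\end{lemma}

Averaging over the Weyl unitaries shows that every $\ffi\in(\M\otimes\bM_k)_*^+$ satisfies
$\ffi\le k\,\ffi_\M\otimes\Tr$. So if $\ffi_\M$ is dominated by a multiple of $\omega\in\M_*^+$, then
\begin{align}\label{F-fact}
h_\ffi=h_\omega^{1/2}Zh_\omega^{1/2}
\end{align}
for a unique positive $Z\in s(\omega)\M s(\omega)\otimes\bM_k$.

\begin{definition}\label{D-oneway}\rm
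For $\alpha>1$, the \emph{one-way R\'enyi divergence} is
\[
D_\alpha^\to(\rho\|\sigma\otimes\tau):=\inf\Bigl\{D_\alpha^*(\omega\|\sigma)
+\alpha'\log\tn{\tau^{-1/2\alpha'}Z\tau^{-1/2\alpha'}}_\alpha\Bigr\},
\]
where the infimum is over all $\omega\in\M_*^+$ and $Z\in(\M\otimes\bM_k)_+$ with
$h_\rho=h_\omega^{1/2}Zh_\omega^{1/2}$.
\end{definition}

This involves a single copy of the states. The next theorem identifies it with the largest
divergence per copy that Alice can pass on to Bob.

\begin{theorem}\label{T-reg}
In the above setting, for every $\alpha>1$,
\begin{align}\label{F-reg}
D_\alpha^\to(\rho\|\sigma\otimes\tau)
=\sup_{n,d}\ \sup_\Phi\ \frac1nD_\alpha^*(\rho_n^\Phi\|\sigma_n^\Phi\otimes\tau_n),
\end{align}
where $\Phi$ runs over the UCP maps $\bM_d\to\M^{\vt n}$.
\end{theorem}

One may equally well use CP contractions in \eqref{F-reg}. Indeed, adding a one-dimensional summand
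that is mapped to $1-\Phi(1)$ makes $\Phi$ unital and does not decrease $Q_\alpha^*$.

The proof needs two formulas and two lemmas. By factoring its Choi matrix, any CP map
$\Phi:\bM_d\to\M$ can be written as a finite sum $\Phi(y)=\sum_{l}\sum_{s,t}y_{ts}x_{tl}x_{sl}^*$
with $x_{sl}\in\M$, and every such sum is CP. Given \eqref{F-fact}, let $b$ send the $s$th basis
vector of $\bC^d$ to $(h_\omega^{1/2}x_{sl})_l\in\bigoplus_lL^2(\M)$. Then
$\Tr(b^*zb\,y)=\tr(h_\omega^{1/2}zh_\omega^{1/2}\Phi(y))$ for $z\in\M$, so
\begin{align}\label{F-b}
\omega^\Phi=b^*b,\qquad\ffi^\Phi=b^*Zb.
\end{align}
Next, let $\tilde\rho$ be the functional with density $\tau^{-1/2\alpha'}h_\rho\tau^{-1/2\alpha'}$.
H\"older's inequality and \eqref{F-norm}, with $(\sigma^\Phi)^{1/2\alpha'}$ in the role of $b$,
give for $Y\ge0$
\begin{align}\label{F-pair}
\Tr(\tilde\rho^\Phi Y)\le
Q_\alpha^*(\rho^\Phi\|\sigma^\Phi\otimes\tau)^{1/\alpha}\,\sigma(\Phi(1))^{1/\alpha'}\,\tn{Y}_{\alpha'}.
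\end{align}

The first lemma produces a factorization from bounds on finite-dimensional compressions.

\begin{lemma}\label{L-HB}
Let $\ffi\in(\M\otimes\bM_k)_*^+$, and for $c\in\M_+$ put
\[
f_\ffi(c):=\sup\bigl\{\Tr(\ffi^\Phi Y):\ d\in\bN,\ \Phi:\bM_d\to\M\ \text{CP},\ \Phi(1)=c,\ Y\ge0,\
\tn{Y}_{\alpha'}\le1\bigr\}.
\]
Suppose that $f_\ffi\le q$ on $\M_+$ for a seminorm $q$ on $\M$. Then \eqref{F-fact} holds for some
$\omega\in\M_*^+$ with $\omega\le q$ on $\M_+$ and some $Z\ge0$ with $\tn{Z}_\alpha\le1$.
\end{lemma}

\begin{proof}
The function $f:=f_\ffi$ is non-negative and positively homogeneous. It is superadditive, by taking
direct sums and using Lemma \ref{L-norm}\,(2). Hence
$g(x):=\inf_{c\ge0}\{q(x+c)-f(c)\}\ge-q(x)$ is a real-valued sublinear function on the self-adjoint
part of $\M$. By the Hahn--Banach theorem there is a linear functional $\omega_0\le g$. From
$g(c)\le q(c)$ and $g(-c)\le-f(c)$ we get $f\le\omega_0\le q$ on $\M_+$. In particular, $\omega_0$ is
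positive.

Let $\omega\le\omega_0$ be its normal part. By \cite[Theorem III.3.8]{Ta} there are projections
$p_i\nearrow1$ on which the singular part vanishes. Applying $f\le\omega_0$ to the maps
$p_i\Phi(\cdot)p_i$ and passing to the limit, we obtain
\begin{align}\label{F-dom}
\Tr(\ffi^\Phi Y)\le\omega(\Phi(1))\quad
\text{whenever $\Phi$ is CP, $Y\ge0$ and $\tn{Y}_{\alpha'}\le1$}.
\end{align}
With $d=1$ and $Y=k^{-1/\alpha'}1$ this gives $\ffi_\M\le k^{1/\alpha'}\omega$. So \eqref{F-fact}
holds with $Z\in e\M e\otimes\bM_k$, where $e:=s(\omega)$. The algebra $e\M e$ acts faithfully on
$eL^2(\M)e$, and $h_\omega^{1/2}e\M e$ is dense in this space. By \eqref{F-b} and \eqref{F-dom},
$\Tr(Yb^*Zb)\le\Tr\,b^*b$ for every $b$ with range in $h_\omega^{1/2}e\M e$, and hence for every
$b:\bC^d\to eL^2(\M)e$. Lemma \ref{L-norm}\,(1) gives $\tn{Z}_\alpha\le1$.
\end{proof}

The second lemma uses an average over the modular group as a substitute for pinching, in the spirit
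of \cite{SBT}. The integral formula is a classical one from Tomita--Takesaki theory.

\begin{lemma}\label{L-avg}
Let $\sigma$ be faithful with modular group $\vartheta_t$. For $x\in\M_+$ put
$y:=\int_\bR\vartheta_t(x)\,dt/\cosh\pi t$. If $e$ is a spectral projection of $y$ with
$ye\ge\lambda e$, then $\lambda\,\sigma(e)^{1/p}\le\|x\|_{p,\sigma}$ for $1<p<+\infty$.
\end{lemma}

\begin{proof}
Let $\Omega:=h_\sigma^{1/2}$ and let $\Delta$ be the modular operator, so that
$\Delta^{1/2}w\Omega=\Omega w$ for $w\in\M$. Since $\int e^{ist}\,dt/\cosh\pi t=1/\cosh(s/2)$, we have
$y\Omega=2\Delta^{1/2}(1+\Delta)^{-1}x\Omega$. Therefore
\[
2\sigma(ey)=\<e\Omega,y\Omega\>+\<\Delta^{1/2}e\Omega,\Delta^{1/2}y\Omega\>
=2\<e\Omega,\Delta^{1/2}x\Omega\>=2\,\tr(h_\sigma^{1/2}eh_\sigma^{1/2}x).
\]
By \eqref{F-holder}, $\lambda\sigma(e)\le\sigma(e)^{1/p'}\|x\|_{p,\sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-reg}]
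Write the right-hand side of \eqref{F-reg} as $\alpha'\log\Lambda$.

{\it Step 1: $\alpha'\log\Lambda\le D_\alpha^\to$.}\enspace
Let $h_{\tilde\rho}=h_\omega^{1/2}Zh_\omega^{1/2}$. Since the standard form of a tensor product is
the tensor product of the standard forms, $\tilde\rho_n$ has the corresponding factorization with
$\omega_n$ and $Z^{\otimes n}$. Given $\Phi$, put $s:=\sigma_n^\Phi$. By \eqref{F-b},
\eqref{F-norm} and Lemma \ref{L-norm},
\begin{align*}
Q_\alpha^*(\rho_n^\Phi\|s\otimes\tau_n)^{1/\alpha}
&=\|s^{-1/2\alpha'}b^*Z^{\otimes n}b\,s^{-1/2\alpha'}\|_\alpha\\
&\le\tn{Z}_\alpha^n\,Q_\alpha^*(\omega_n^\Phi\|\sigma_n^\Phi)^{1/\alpha}
\le\bigl(\tn{Z}_\alpha\,Q_\alpha^*(\omega\|\sigma)^{1/\alpha}\bigr)^n.
\end{align*}
Taking the infimum over factorizations proves the inequality.

For the reverse inequality we may assume that $\Lambda<+\infty$. We may also assume that $\sigma$
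is faithful, because CP contractions and factorizations for $s(\sigma)\M s(\sigma)$ are also such
for $\M$.

{\it Step 2: $f_{\tilde\rho}(c)\le\Lambda\|c\|_{\alpha',\sigma}$ for $c\in\M_+$.}\enspace
Let $\Phi\ne0$ be CP with $\Phi(1)=c$, let $Y\ge0$ with $\tn{Y}_{\alpha'}\le1$, and put
$T:=(\Phi\otimes\id)(Y)$. The CP maps
$\int\frac\lambda2e^{-\lambda|t|}\,\vartheta_t\circ\Phi\,dt$ converge to $\Phi$ pointwise
$\sigma$-weakly as $\lambda\to\infty$. Their values at $1$ have norm $\|\cdot\|_{\alpha',\sigma}$
at most $\|c\|_{\alpha',\sigma}$, since this norm is $\vartheta_t$-invariant. It is thus enough to
treat these maps, and so, after scaling, we may assume that
\[
\vartheta_t(c)\ge e^{-\lambda|t|}c\quad(t\in\bR),\qquad\|c\|_{\alpha',\sigma}=1.
\]
Put $y:=\int\vartheta_t(c)^{\otimes n}\,dt/\cosh\pi t$ and $\kappa_n:=2/(n\lambda+\pi)$. Then
$\kappa_nc^{\otimes n}\le y\le\|c\|^n$. Let $e_0$ be the spectral projection of $y$ for $[0,1]$, and
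$e_j$ the one for $(2^{j-1},2^j]$. We have $\sum_{j<m_n}e_j=1$ with $m_n=O(n)$. Lemma \ref{L-avg},
applied to $\sigma_n$ and $c^{\otimes n}$, gives
\[
2^j\sigma_n(e_j)^{1/\alpha'}\le2
\]
for $j\ge1$, and this is trivial for $j=0$. The CP maps
$\Phi_j:=\kappa_n2^{-j}e_j\Phi^{\otimes n}(\cdot)e_j$ satisfy $\Phi_j(1)\le2^{-j}ye_j\le e_j$, so
they are admissible in \eqref{F-reg}. As $\tn{Y^{\otimes n}}_{\alpha'}\le1$, \eqref{F-pair} yields
\[
\tilde\rho_n(e_jT^{\otimes n}e_j)=\kappa_n^{-1}2^j\,\Tr(\tilde\rho_n^{\Phi_j}Y^{\otimes n})
\le\kappa_n^{-1}2^j\Lambda^n\sigma_n(e_j)^{1/\alpha'}\le2\kappa_n^{-1}\Lambda^n.
\]
The pinching inequality $T^{\otimes n}\le m_n\sum_je_jT^{\otimes n}e_j$ now gives
$\tilde\rho(T)^n\le2m_n^2\kappa_n^{-1}\Lambda^n$. Letting $n\to\infty$, we get
$\tilde\rho(T)\le\Lambda$.

{\it Step 3.}\enspace
By Lemma \ref{L-HB}, $h_{\tilde\rho}=h_\omega^{1/2}Zh_\omega^{1/2}$ with $\tn{Z}_\alpha\le1$ and
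$\omega(c)\le\Lambda\|c\|_{\alpha',\sigma}$ for $c\ge0$. By \eqref{F-var},
$Q_\alpha^*(\omega\|\sigma)\le\sup_{t\ge0}\{\alpha\Lambda t-(\alpha-1)t^{\alpha'}\}=\Lambda^\alpha$.
Hence $D_\alpha^\to\le\alpha'\log\Lambda$.
\end{proof}

\subsection{The strong converse exponent for one message}\label{Sec-3.2}

\begin{theorem}\label{T-sc}
Let $\M$ be any von Neumann algebra, $\rho$ a normal state on $\M\otimes\bM_k$, $\sigma$ a normal
state on $\M$, and $\tau$ a faithful state on $\bM_k$. Assume that
$D_\alpha^*(\rho_\M\|\sigma)<+\infty$ for some $\alpha>1$. Then for every $r\ge0$,
\[
sc_r^1(\rho\|\sigma\otimes\tau)
=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl\{r-D_\alpha^\to(\rho\|\sigma\otimes\tau)\bigr\}.
\]
\end{theorem}

\begin{proof}
By \eqref{F-T1}, a one-message test on $n$ copies is a test for one of the finite-dimensional pairs
$(\rho_n^\Phi,\sigma_n^\Phi\otimes\tau_n)$ with $\Phi$ unital. Conversely, any test on $m$ copies of
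such a pair gives a one-message test on $mn$ copies, through $\Phi^{\otimes m}$. So \eqref{F-MO}
and Theorem \ref{T-reg} imply
\begin{align}\label{F-phi1}
\phi_1(1/\alpha')=D_\alpha^\to(\rho\|\sigma\otimes\tau)/\alpha',\qquad\alpha>1.
\end{align}
The choice $\omega=\rho_\M$ in Definition \ref{D-oneway} shows that this is finite for some
$\alpha>1$. Now apply Lemma \ref{L-legendre}.
\end{proof}

\begin{remark}\label{R-k1}\rm
For $k=1$ every test is a one-message test and $\tn{Z}_\alpha=\|Z\|$. Since $\rho\le\|Z\|\omega$
for every factorization, \eqref{F-var} gives $D_\alpha^\to=D_\alpha^*$. This special case is the
formula of \cite{HM,JL} for undivided systems: in any von Neumann algebra, $sc_r^\infty=H_r^*$
whenever $D_\alpha^*<+\infty$ for some $\alpha>1$.
\end{remark}

\begin{example}\label{E-free}\rm
Let $\Gamma$ be the free product of $l\ge2$ copies of $\mathbb{Z}_2$. Let $\M$ be its group von
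Neumann algebra on $\ell^2(\Gamma)$, with canonical trace $\sigma$ and generating symmetries
$u_1,\dots,u_l$. Bob holds a uniformly distributed label $(j,\pm)$, and Alice holds the state
$\sigma((1\pm u_j)\,\cdot\,)$. Thus $k=2l$, and with $\tau$ maximally mixed, $\sigma\otimes\tau$ is
the product of the marginals. Clearly $D_\alpha^*(\rho\|\sigma\otimes\tau)=\log2$. We claim that
\begin{align}\label{F-free}
D_\alpha^\to(\rho\|\sigma\otimes\tau)=\frac{\log g(1/l)}{\alpha-1},\qquad
g(t):=\bigl(t^{1/\alpha}+(1-t)^{1/\alpha}\bigr)^\alpha.
\end{align}

For a finite-rank density operator $\psi$ on $\ell^2(\Gamma)$ put
\[
F_j(\psi):=\frac12\sum_\pm\Tr\bigl(\psi^{1/2\alpha}(1\pm u_j)\psi^{1/2\alpha}\bigr)^\alpha.
\]
Taking $\omega=\sigma$ gives $e^{(\alpha-1)D_\alpha^\to}\le\sup_\psi\frac1l\sum_jF_j(\psi)$. Let
$P_j$ project onto the reduced words that begin with the $j$th generator. Then $u_jP_ju_j=1-P_j$
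and $\sum_jP_j\le1$. The function $F_j$ is concave by Epstein's theorem \cite{Ep}, and invariant
under conjugation by $2P_j-1$. Put $\psi_0:=P_j\psi P_j$ and $\psi_1:=(1-P_j)\psi(1-P_j)$. Since
$1\pm u_j=vv^*$ for $v:=(1\pm u_j)P_j$, Minkowski's inequality gives
\[
F_j(\psi)\le F_j(\psi_0+\psi_1)
=\|\psi_0^{1/\alpha}+u_j\psi_1^{1/\alpha}u_j\|_\alpha^\alpha\le g(\Tr\,\psi P_j).
\]
As $g$ is concave, and increasing on $[0,1/2]$, the average over $j$ is at most $g(1/l)$.

Conversely, let $\mu$ be the probability distribution on $\Gamma$ that spreads mass $1/R$ uniformly
over the words of each length $1,\dots,R$. Put $x_s:=\mu(s)^{1/2}\lambda_s$, where $\lambda$ is the
left regular representation. Then $\Phi(y):=\sum_{s,t}y_{ts}x_tx_s^*$ is UCP. Let $s^-$ be the word
$s$ without its first letter, so that $\mu(s^-)=(l-1)\mu(s)$ for $2\le|s|\le R$. By \eqref{F-b},
\[
Q_\alpha^*(\rho^\Phi\|\sigma^\Phi\otimes\tau)=\frac1l\sum_jF_j(\mathrm{diag}\,\mu)
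=\frac1l\sum_{|s|\ge1}\bigl(\mu(s)^{1/\alpha}+\mu(s^-)^{1/\alpha}\bigr)^\alpha
\ge\frac{R-1}{R}\,g(1/l).
\]
This proves \eqref{F-free}. The value is the R\'enyi entropy of order $1/\alpha$ of $(1/l,1-1/l)$.
It equals $\log2$ only in the amenable case $l=2$, and it tends to $0$ as $l\to\infty$.
\end{example}

\subsection{Stein's lemma and the minimal sufficient subalgebra}\label{Sec-3.3}

Define the one-copy quantity
\[
I^\to:=\sup\bigl\{D(\rho^\Phi\|\rho_\M^\Phi\otimes\tau):\ d\in\bN,\ \Phi:\bM_d\to\M\ \text{UCP}\bigr\}.
\]
It does not change when $\M$ is cut down by $s(\rho_\M)$. In that corner, write
$h_\rho=h_{\rho_\M}^{1/2}Zh_{\rho_\M}^{1/2}$. Let $\M_\rho$ be the von Neumann algebra generated by
the entries of $Z$ and their translates under the modular group of $\rho_\M$.

A $\rho_\M$-preserving conditional expectation $F$ is its own dual with respect to $\rho_\M$ (see
\cite[Appendix D]{HM}). Hence $\rho\circ(F\otimes\id)=\rho$ if and only if $F$ fixes the entries of
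$Z$. By Takesaki's theorem on conditional expectations, $\M_\rho$ is therefore the smallest
subalgebra of the corner that is the range of a conditional expectation $F$ with
$\rho\circ(F\otimes\id)=\rho$. We call it the \emph{minimal sufficient subalgebra} of $\rho$.

\begin{theorem}\label{T-stein}
Under the assumptions of Theorem \ref{T-sc}, let $0<\eps<1$ and
\[
\beta_n(\eps):=\inf\{(\sigma\otimes\tau)_n(T):T\in\cT_1,\ \rho_n(T)\ge1-\eps\}.
\]
\begin{itemize}
\item[\rm(i)] We have
\[
\lim_{n\to\infty}-\frac1n\log\beta_n(\eps)
=\lim_{\alpha\searrow1}D_\alpha^\to(\rho\|\sigma\otimes\tau)=D(\rho_\M\|\sigma)+I^\to.
\]
\item[\rm(ii)] This number equals $D(\rho\|\sigma\otimes\tau)$ if $\M_\rho$ is injective, and is
strictly smaller otherwise.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
By \eqref{F-phi1}, $\limsup_n-\frac1n\log\beta_n(\eps)\le D_\alpha^\to$ for every $\alpha>1$. Two
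more inequalities are needed.

{\it Step 1: $\liminf_n-\frac1n\log\beta_n(\eps)\ge D(\rho_\M\|\sigma)+I^\to$.}\enspace
Let $R_1<D(\rho_\M\|\sigma)$, let $\Phi$ be UCP, and let
$R_2<D(\rho^\Phi\|\rho_\M^\Phi\otimes\tau)$. The direct part of Stein's lemma in von Neumann
algebras, which follows from Ogata's inequality \cite{Og} (see also \cite{JOPS}), gives tests
$c_n\in\M^{\vt n}$ with $\rho_n(c_n)\to1$ and $\sigma_n(c_n)\le e^{-nR_1}$. By \cite{HT} there are
finite-dimensional tests $S_n$ with $(\rho^\Phi)_n(S_n)\to1$ whose type II error is at most
$e^{-nR_2}$ against every state of the form $\nu\otimes\tau_n$. That is,
$(\id\otimes\tau_n)(S_n)\le e^{-nR_2}$. The one-message tests
$T_n:=c_n^{1/2}(\Phi^{\otimes n}\otimes\id)(S_n)c_n^{1/2}$ satisfy
$(\sigma\otimes\tau)_n(T_n)\le e^{-n(R_1+R_2)}$, and $\rho_n(T_n)\to1$ by the Cauchy--Schwarz
inequality.

{\it Step 2: $\limsup_{\alpha\searrow1}D_\alpha^\to\le D(\rho_\M\|\sigma)+I^\to$.}\enspace
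Let $C:=k\|\tau^{-1}\|$ and $1<\gamma\le2$. We begin with a bound, of the kind used in \cite{TCR},
that is uniform in the UCP map $\Phi$. Put $\varrho:=\rho^\Phi$ and $\eta:=\rho_\M^\Phi\otimes\tau$,
so that $\varrho\le C\eta$. Write $\varrho=\sum aP_a$ and $\eta=\sum bP_b'$ spectrally, and let
$\ell$ take the value $\log(a/b)$ with probability $a\,\Tr P_aP_b'$. Then
$\bE\ell=D(\varrho\|\eta)$, $\bE e^{\ell}\le C$ and $\bE e^{-\ell}\le1$. For $s:=\gamma-1$, the
Araki--Lieb--Thirring inequality and $e^{s\ell}\le1+s\ell+s^2e^{|\ell|}$ give
\[
D_\gamma^*(\varrho\|\eta)\le s^{-1}\log\bE e^{s\ell}\le I^\to+(\gamma-1)(C+1)=:I_\gamma.
\]
Now use \eqref{F-pair} with $\gamma,\rho_\M$ in place of $\alpha,\sigma$. It shows that Lemma
\ref{L-HB} applies at order $\gamma$ with $q=e^{I_\gamma/\gamma'}\|\cdot\|$. If $\omega$ is the
resulting functional and $\nu:=\omega/\omega(1)$, then $s(\rho_\M)\le s(\nu)$ and
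\begin{align}\label{F-nu}
D_\gamma^\to(\rho\|\nu\otimes\tau)\le D_\gamma^*(\omega\|\nu)=\gamma'\log\omega(1)\le I_\gamma.
\end{align}

Define $\alpha$ by $\alpha'=2\gamma'$ and put $u:=1/\alpha'$, so that
$\frac1\alpha=\frac1{2\gamma}+\frac12$. We use a special case of the chain rule of \cite{Du}. Let
$\varrho$ be any bipartite density matrix whose first marginal $\varrho_1$ is supported within the
supports of the density matrices $\sigma_1$ and $\nu_1$. By H\"older's inequality,
\begin{align*}
\|\varrho^{1/2}(\sigma_1\otimes\tau_n)^{-u}\varrho^{1/2}\|_\alpha
&\le\|\varrho^{1/2}(\nu_1\otimes\tau_n)^{-u}\|_{2\gamma}\,\|\nu_1^u\sigma_1^{-u}\varrho^{1/2}\|_2\\
&\le\|\varrho^{1/2}(\nu_1\otimes\tau_n)^{-u}\|_{2\gamma}\,
\|\sigma_1^{-u}\varrho_1\sigma_1^{-u}\|_\gamma^{1/2}.
\end{align*}
That is, $D_\alpha^*(\varrho\|\sigma_1\otimes\tau_n)\le
D_\gamma^*(\varrho\|\nu_1\otimes\tau_n)+D_\gamma^*(\varrho_1\|\sigma_1)$. Apply this to
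$\rho_n^\Phi,\sigma_n^\Phi,\nu_n^\Phi$. By Theorem \ref{T-reg} and \eqref{F-nu},
\[
D_\alpha^\to(\rho\|\sigma\otimes\tau)\le I_\gamma+D_\gamma^*(\rho_\M\|\sigma).
\]
Letting $\gamma\searrow1$ completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
By \cite[Theorem 5.15]{OP}, $D(\rho\|\sigma\otimes\tau)=D(\rho_\M\|\sigma)+I$, where
$I:=D(\rho\|\rho_\M\otimes\tau)$. Both terms are finite, and $I^\to\le I$ by monotonicity. We must
show that $I^\to=I$ if and only if $\M_\rho$ is injective. For this we may assume that $\rho_\M$ is
faithful.

Both $\rho$ and $\rho_\M\otimes\tau$ are invariant under the conditional expectation onto
$\M_\rho\otimes\bM_k$, so $I$ can be computed on that subalgebra. The algebra $\M_\rho$ has separable
predual. If it is injective, it is generated by an increasing sequence of finite-dimensional
subalgebras \cite{Co}, and martingale convergence of the relative entropy \cite{OP} gives $I^\to=I$.

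Conversely, suppose that $D(\rho^{\Phi_j}\|\rho_\M^{\Phi_j}\otimes\tau)\to I$. After cutting down
the matrix algebras, we may assume that each $\rho_\M^{\Phi_j}$ is faithful. We use the recovery
theorem of Faulkner and Hollands \cite[Theorem 2 and (22)]{FH}: for a faithful reference state, the
loss of relative entropy under a normal UCP map is at least one quarter of the squared norm distance
between the state and its recovery by a fixed average of rotated Petz maps. For the map
$\Phi_j\otimes\id$ and the product reference $\rho_\M\otimes\tau$, this average has the form
$\Psi_j\otimes\id$ with $\Psi_j:\M\to\bM_{d_j}$ UCP. Thus
\[
\|\rho\circ(\Phi_j\Psi_j\otimes\id)-\rho\|\to0.
\]
Let $\M\subseteq\B(\cH)$, and extend $\Psi_j$ to a UCP map on $\B(\cH)$ by Arveson's theorem. Let
$\Theta:\B(\cH)\to\M$ be a pointwise $\sigma$-weak cluster point of the maps $\Phi_j\Psi_j$. Its
restriction $\Theta_0$ to $\M$ satisfies $\rho\circ(\Theta_0\otimes\id)=\rho$. In particular
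$\Theta_0$ preserves a faithful normal state, and so it is normal. By the mean ergodic theorem
\cite{KN}, its Ces\`aro means converge to a conditional expectation $F$ onto its fixed points, and
$\rho\circ(F\otimes\id)=\rho$. By minimality, $\Theta$ fixes $\M_\rho$ pointwise. Following $\Theta$
by the conditional expectation onto $\M_\rho$ gives a norm-one projection of $\B(\cH)$ onto
$\M_\rho$, so $\M_\rho$ is injective.
\end{proof}

Consequently, whenever $\M_\rho$ is not injective, there is an interval of rates on which
$sc_r^1>0=H_r^*$. In Example \ref{E-free}, the Stein exponent is the binary entropy of $1/l$.

\subsection{The hierarchy of rounds in non-injective algebras}\label{Sec-3.4}

From now on $\sigma$ again denotes a state of the joint system.

\begin{theorem}\label{T-rounds}
Let $\M$ and $\N$ be non-injective, $L\in\bN$ and $0<\eps<1/2$. Then there are $d_1,d_2\in\bN$ and a
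normal state $\rho$ on $\bM_{d_1}(\M)\vt\bM_{d_2}(\N)$, dominated by a multiple of the product
$\sigma$ of its marginals, with the following properties.
\begin{itemize}
\item[\rm(a)] For every $n$ and every $L$-message test $T$ on $n$ copies,
\[
\rho_n(T)^{1/2}\le e^{n\eps}\sigma_n(T)^{1/2}+\eps^n.
\]
\item[\rm(b)] There is a test $T$ on one copy, using $L$ classical messages of which Bob sends the
first, with $\rho(T)>1-\eps$ and $\sigma(T)<\eps$.
\end{itemize}
In particular, for $0\le r\le\log(1/\eps)$,
\begin{align}\label{F-gap}
sc_r^L(\rho\|\sigma)\ge r-2\eps,\qquad sc_r^{L+1}(\rho\|\sigma)\le2\eps.
\end{align}
For $L=1$ only $\M$ has to be non-injective, and $\rho$ can be chosen on $\M\otimes\bM_{d_2}$.
\end{theorem}

We say that a von Neumann algebra $\cP$ with a faithful normal tracial state \emph{has a gap} if it
contains unitaries $w_1,\dots,w_l$ with $\|\sum_jw_j\otimes\overline{w_j}\|_{\min}<l$. The proof
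rests on two lemmas, which are proved in Appendices \ref{Sec-B} and \ref{Sec-C}.

\begin{lemma}\label{L-corner}
Let $\M$ be non-injective and $m\in\bN$. There are an algebra $\cP$ with a gap, a possibly
non-unital *-homomorphism $\iota:\bM_m(\cP)\to\M$, and normal UCP maps $E_\nu:\M\to\bM_m(\cP)$,
$\nu\in\bN$, such that $E_\nu\circ\iota\to\id$ pointwise $\sigma$-weakly.
\end{lemma}

In the next lemma $j$ should be thought of as a key, and $i$ as a symbol locked by it. We write
$[m]:=\{1,\dots,m\}$, and $e_i$ for the diagonal matrix units.

\begin{lemma}\label{L-lock}
Let $\cP$ have a gap, and let $m\in\bN$ and $\eps,\theta>0$. There are $J\in\bN$ and unitaries
$U_1,\dots,U_J\in\bM_m(\cP)$ such that the elements $a_{j,i}:=\sqrt m\,U_je_i$ have the following
properties.
\begin{itemize}
\item[\rm(1)] The average of $a_{j,i}a_{j,i}^*$ over $j$, for fixed $i$, is $1$. So is the average
over $i$ for fixed $j$.
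\item[\rm(2)] Let $R$ be a unital *-anti-representation of $\bM_m(\cP)$ on $\cH$. For all $n$,
$\bj\in[J]^n$ and $\bi\in[m]^n$ one can write
$\bigotimes_{t=1}^nR(a_{j_t,i_t})=G_{\bj,\bi}+F_{\bj,\bi}$ in $\B(\cH^{\otimes n})$, with
\[
\|G_{\bj,\bi}\|\le e^{n\eps},\qquad J^{-n}\sum_\bj F_{\bj,\bi}^*F_{\bj,\bi}\le\theta^{2n}.
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T-rounds}]
We build a chain of $L$ locks, held alternately by Alice and Bob, in which each lock contains the
key to the next. Odd indices belong to Alice and even indices to Bob.

{\it Step 1: the states.}\enspace
Apply Lemma \ref{L-corner} with $m=1$ to $\M$ and $\N$, and call the resulting algebras $\cP$ and
$\cQ$. Fix an integer $m_L>1/\eps$ and put $\gamma_L:=\eps$. For $i=L,\dots,1$, in this order, apply
Lemma \ref{L-lock} with $m=m_i$ and $\theta=\gamma_i/4$, to $\cP$ if $i$ is odd and to $\cQ$ if $i$
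is even. Call the unitaries $U_j^{(i)}$, and set
\[
m_{i-1}:=J,\qquad\gamma_{i-1}:=\frac{\gamma_i}{2(\sqrt{m_i}+2)}.
\]
Let $\bM_{d_1}$ and $\bM_{d_2}$ be the tensor products of the $\bM_{m_i}$ over the odd and the even
$i\in\{0,\dots,L\}$, respectively. We work in $\bM_{d_1}(\cP)\vt\bM_{d_2}(\cQ)$, with its product
tracial state $\st$. Let $e_j^{(i)}$ be the diagonal units of $\bM_{m_i}$. For $j_i\in[m_i]$,
$0\le i\le L$, put
\[
a_0:=\sqrt{m_0}\,e_{j_0}^{(0)},\qquad a_i:=\sqrt{m_i}\,U_{j_{i-1}}^{(i)}e_{j_i}^{(i)},\qquad
g_i:=a_0a_1\cdots a_i.
\]
Since $e^{(i)}_j$ commutes with the unitaries of all other locks, $v:=(m_0\cdots m_L)^{-1/2}g_L$ is a
unitary times the projection $e_{j_0}^{(0)}\cdots e_{j_L}^{(L)}$. Summing over $j_L,\dots,j_0$ in
turn shows that the projections $vv^*$ add up to $1$. The sum $\Pi$ of those with $j_L=1$ is thus a
projection with $\st(\Pi)=1/m_L$.

Now fix $j_L=1$, and let $j_0,\dots,j_{L-1}$ be independent and uniform. Then
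\begin{align}\label{F-dens}
\bE\,g_Lg_L^*=m_L\Pi,\qquad\bE\,g_ig_i^*=1\quad(i<L).
\end{align}
Moreover, $g_L=(a_1a_3\cdots)\otimes(a_0a_2\cdots)$, and both factors have $L^2$-norm one. Within
each factor the $a_i$ are independent and satisfy $\bE\,a_ia_i^*=1$. So both marginals of the state
$\st(m_L\Pi\,\cdot\,)$ coincide with those of $\st$.

Let $E_A,E_B$ be the matrix amplifications of the maps $E_\nu$ for $\M$ and $\N$, with $\nu$ to be
chosen, and let $E:=E_A\otimes E_B$. Define
\[
\rho:=\st(m_L\Pi E(\cdot)),\qquad\sigma:=\st\circ E.
\]
Then $\rho\le m_L\sigma$, and $\sigma$ is the product of the marginals of $\rho$.

{\it Step 2: proof of (b).}\enspace
Let $\iota$ denote the tensor product of the amplified *-homomorphisms, defined on the algebraic
tensor product. The test $T:=\iota(\Pi)$ is carried out as follows. Bob measures $j_0$ and sends it.
On receiving $j_{i-1}$, the holder of the $i$th lock applies the instrument with Kraus operators
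$\iota(e_{j_i}^{(i)}U_{j_{i-1}}^{(i)*})$ and, if $i<L$, sends the outcome $j_i$. The null hypothesis
is accepted if all outcomes have been obtained and $j_L=1$. As $\nu\to\infty$ we have $E(T)\to\Pi$
$\sigma$-weakly, so $\rho(T)\to1$ and $\sigma(T)\to1/m_L$. Thus (b) holds for large $\nu$, which we
now fix.

{\it Step 3: proof of (a).}\enspace
Let $\cH_A$ be the Hilbert space obtained from $\bM_{d_1}(\M)\odot\bM_{d_1}(\cP)$ with the inner
product $\<x\otimes a,y\otimes b\>=\st(a^*E_A(x^*y)b)$. It carries a normal left action of
$\bM_{d_1}(\M)$ and a commuting right action of $\bM_{d_1}(\cP)$. Define $\cH_B$ likewise, and let
$\Omega\in\cH_A\otimes\cH_B$ be the product of the two vectors $1\otimes1$. Then
$\<\Omega g,x\,\Omega g\>=\st(gg^*E(x))$.

Take $n$ independent copies of $(j_0,\dots,j_L)$, and let $\bj_i$ be the string of the $n$ values of
$j_i$. Let $R_i$ be the tensor product of the $n$ right multiplications by $a_i$, and put
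$\xi_i:=R_i\cdots R_0\Omega^{\otimes n}$. For a random vector write
$\|\zeta\|_\bE:=(\bE\|\zeta\|^2)^{1/2}$. Let $T=V^*V$ with $V=X_{L+1}\cdots X_1$, and put
$V_i:=X_i\cdots X_1$. By \eqref{F-dens}, $\|\xi_i\|_\bE=1$ and
\[
\rho_n(T)^{1/2}=\|V\xi_L\|_\bE,\qquad\sigma_n(T)^{1/2}=\|V\xi_{L-1}\|_\bE.
\]
For $i\ge1$ decompose $R_i=G_i+F_i$ by Lemma \ref{L-lock}. These operators depend only on
$(\bj_{i-1},\bj_i)$, and $\|G_i\|\le e^{n\eps}\le2^n$ and $\|F_i\|\le(\sqrt{m_i}+2)^n$. The operator
$R_i$ commutes with every move. The operators $G_i$ and $F_i$ act only on the Hilbert space of the
holder of the $i$th lock, and not on the workspace. Hence they commute with every move of the other
party, and with that party's operators $G$ and $F$.

We claim that
\begin{align}\label{F-ind}
\delta_i:=\|F_iV_i\xi_{i-1}\|_\bE\le\gamma_i^n,\qquad1\le i\le L.
\end{align}
The vector $\xi_0$ is the product of a fixed unit vector of Alice and a random unit vector of Bob,
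and $F_1X_1$ does not act on Bob's space. So $\delta_1\le(\gamma_1/4)^n$. For $i\ge2$,
\[
F_iV_i\xi_{i-1}=F_iX_iR_{i-1}V_{i-1}\xi_{i-2}
=G_{i-1}F_iV_i\xi_{i-2}+F_iX_i\,F_{i-1}V_{i-1}\xi_{i-2}.
\]
The vector $V_i\xi_{i-2}$ depends only on $\bj_0,\dots,\bj_{i-2}$, so it is independent of $F_i$.
Lemma \ref{L-lock}\,(2) and the induction hypothesis give
\[
\delta_i\le2^n(\gamma_i/4)^n+(\sqrt{m_i}+2)^n\gamma_{i-1}^n=2(\gamma_i/2)^n\le\gamma_i^n.
\]
This proves \eqref{F-ind}. Finally, the last move is not made by the holder of the last lock, so
\[
V\xi_L=X_{L+1}R_LV_L\xi_{L-1}=G_LV\xi_{L-1}+X_{L+1}F_LV_L\xi_{L-1}.
\]
Taking norms gives (a).

For $r\le\log(1/\eps)$, (a) implies $P_n^L(r)\le4e^{-n(r-2\eps)}$. The test in (b) lies in
$\cT_{L+1}$, so $sc_r^{L+1}\le-\log(1-\eps)\le2\eps$. This is \eqref{F-gap}.

If $L=1$, Bob holds no lock, and we may take $\N=\cQ=\bC$. The number $m_1$ is then known from the
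start, so we can apply Lemma \ref{L-corner} with $m=m_1$ and use $E_A=E_\nu$ without amplification.
\end{proof}

Call a pair of states \emph{admissible} if $D_\alpha^*(\rho\|\sigma)<+\infty$ for some $\alpha>1$.

\begin{corollary}\label{C-char}
Let $\M$ and $\N$ be von Neumann algebras.
\begin{itemize}
\item[\rm(i)] $\M$ is injective if and only if $sc_r^1=H_r^*$ for all $r\ge0$, all $k$, and all
admissible pairs of normal states on $\M\otimes\bM_k$.
\item[\rm(ii)] At least one of $\M,\N$ is injective if and only if there is an $L\in\bN$ such that
$sc_r^L=H_r^*$ for all $r\ge0$, all $d_1,d_2$, and all admissible pairs of normal states on
$\bM_{d_1}(\M)\vt\bM_{d_2}(\N)$. In that case $L=2$ suffices.
\end{itemize}
\end{corollary}

\begin{proof}
We have $H_r^*=sc_r^\infty$ by Remark \ref{R-k1}. If $\M$ is injective, apply Proposition
\ref{P-dense}\,(i). If $\N$ is injective, let Alice's first move be trivial and exchange the roles.
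The converses follow from \eqref{F-gap} with small $\eps$, because $H_r^*\le sc_r^{L+1}$.
\end{proof}

\section{The $C^*$-algebra case}\label{Sec-4}

Let $\cA$ and $\B$ be unital $C^*$-algebras. Definitions \ref{D-tests} and \ref{D-sc} apply to states
on $\cA\otimes_{\min}\B$, with minimal tensor powers throughout. Following \cite{HM}, divergences are
defined through the normal extensions to the bidual. For states on $\cA\otimes\bM_k$ we define
$D_\alpha^\to$, $I^\to$ and the minimal sufficient subalgebra in the same way, with $\M=\cA^{**}$.

\begin{lemma}\label{L-kap}
For all $n,L\in\bN$, the $L$-message tests for $(\cA^{\otimes n},\B^{\otimes n})$ are $\sigma$-weakly
dense in those for $((\cA^{**})^{\vt n},(\B^{**})^{\vt n})$.
\end{lemma}

\begin{proof}
By Kaplansky's theorem each $X_i$ is a strong limit of contractive matrices of the same size over the
corresponding $C^*$-algebra. Multiplication is strongly continuous on bounded sets.
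\end{proof}

\begin{theorem}\label{T-nuclear}
\begin{itemize}
\item[\rm(i)] Theorems \ref{T-sc} and \ref{T-stein} hold for a state $\rho$ on $\cA\otimes\bM_k$ and
an alternative $\sigma\otimes\tau$, provided that $\tau$ is faithful and $(\rho|_\cA,\sigma)$ is
admissible.
\item[\rm(ii)] $\cA$ is nuclear if and only if $sc_r^1=H_r^*$ for all $r\ge0$, all $k$, and all
admissible pairs of states on $\cA\otimes\bM_k$.
\item[\rm(iii)] At least one of $\cA,\B$ is nuclear if and only if there is an $L\in\bN$ such that
$sc_r^L=H_r^*$ for all $r\ge0$, all $d_1,d_2$, and all admissible pairs of states on
$\bM_{d_1}(\cA)\otimes_{\min}\bM_{d_2}(\B)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{L-kap}, states that extend normally to $\cA^{**}\vt\B^{**}$ have the same $P_n^L(r)$ as
their extensions. Likewise, $\beta_n(\eps)$ lies between the values for the extensions at $\eps$ and
at $\eps/2$. This gives (i).

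For admissible pairs, $sc_r^\infty=H_r^*$ by Remark \ref{R-k1} and Kaplansky's theorem. If $\cA$ is
nuclear, so is $\cA^{\otimes n}$, and its identity map is a point-norm limit of UCP maps that factor
through matrix algebras. Then $\cT_1$ is norm dense in $\cT_\infty$, so $sc_r^1=H_r^*$. If $\B$ is
nuclear, the same argument gives $sc_r^2=H_r^*$.

Conversely, the bidual of a non-nuclear $C^*$-algebra is not injective. Apply Theorem
\ref{T-rounds} to the biduals and restrict the resulting states. The restrictions are admissible,
and they satisfy \eqref{F-gap} by Lemma \ref{L-kap}.
\end{proof}

\appendix

\section{Pisier's norm on positive elements}\label{Sec-A}

\begin{proof}[Proof of Lemma \ref{L-norm}]
(1)\enspace Let $b=v|b|$ with $\Tr\,b^*b\le1$. Put $b_1:=v|b|^{1/p}$ and $g:=|b|^{1/p'}$, so that
$b=b_1g$, $\|b_1^*b_1\|_p\le1$ and $\|g^2\|_{p'}\le1$. Then
\[
\Tr(Yb^*Zb)=\Tr\bigl((gYg)(b_1^*Zb_1)\bigr)\le\tn{Y}_{p'}\tn{Z}_p.
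\]

Conversely, let $\|b_1^*b_1\|_p\le1$. The norm $\|b_1^*Zb_1\|_p$ is the supremum of
$\Tr(Wb_1^*Zb_1)$ over positive invertible $W\in\bM_d\otimes\bM_k$ with $\|W\|_{p'}=1$. Let
$\nu\in\bM_d$ be the partial trace of $W^{p'}$, and put $Y:=\nu^{-1/2p'}W\nu^{-1/2p'}$ and
$b:=b_1\nu^{1/2p'}$. Then $\Tr(Wb_1^*Zb_1)=\Tr(Yb^*Zb)$, and $\Tr\,b^*b\le1$ by H\"older's
inequality. It remains to show that $\tn{Y}_{p'}\le1$.

By polar decomposition and continuity, it is enough to prove
$\|\psi^{1/2p'}Y\psi^{1/2p'}\|_{p'}\le1$ for invertible density matrices $\psi\in\bM_d$. The analytic
function $F(z):=\psi^{z/2}\nu^{-z/2}W^{p'z/2}$ is unitary for $\mathrm{Re}\,z=0$. For
$\mathrm{Re}\,z=1$, taking the partial trace first gives $\|F(z)\|_2^2=\Tr\,\psi=1$. By complex
interpolation, $\|F(1/p')\|_{2p'}\le1$, which is the required bound.

(2)\enspace Write $Z=[z_{ij}]$ and $Y=[y_{ij}]$ as $k\times k$ matrices. On the Hilbert--Schmidt
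operators $b$, identified with vectors in $\cH\otimes\bC^d$, the non-negative quadratic form
$\Tr(Yb^*Zb)$ is that of $\sum_{i,j}z_{ij}\otimes y_{ji}^{\mathsf T}$. So by (1),
$\tn{Z}_p=\sup_Y\|\sum_{i,j}z_{ij}\otimes y_{ji}^{\mathsf T}\|$, and both claims follow.

(3)\enspace Let $b:\bC^d\to\cH_1\otimes\cH_2$ and put
$c:=Z_1^{1/2}b:\bC^d\otimes\bC^{k_1}\to\cH_1\otimes\cH_2\otimes\bC^{k_1}$. By (2), amplification does
not change the norms, so
\[
\|b^*(Z_1\otimes Z_2)b\|_p=\|c^*Z_2c\|_p\le\tn{Z_2}_p\|b^*Z_1b\|_p
\le\tn{Z_2}_p\tn{Z_1}_p\|b^*b\|_p.\qedhere
\]
\end{proof}

\section{Finite pieces of non-injective algebras}\label{Sec-B}

We use Haagerup's criterion \cite[Lemma 2.2]{Ha}: a von Neumann algebra is finite and injective if
and only if $\|\sum_{j=1}^lzw_j\otimes\overline{zw_j}\|_{\min}=l$ for all finite families of
unitaries $w_j$ and all non-zero central projections $z$.

\begin{proof}[Proof of Lemma \ref{L-corner}]
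First let $\cS$ be semifinite and non-injective. The projections of finite trace increase to $1$, and
injectivity passes to closures of directed unions. So some corner $e\cS e$ of finite trace is
non-injective. Its type I part is injective, and we may therefore assume that it is of type II$_1$.
Then $e\cS e\cong\bM_m(\cP_0)$, where $\cP_0$ is finite and non-injective. By Haagerup's criterion,
some central summand $\cP$ of $\cP_0$ has a gap. Thus $\bM_m(\cP)$ is a corner $f\cS f$.

Either the semifinite part or the type III part of $\M$ is non-injective. In the first case,
$\bM_m(\cP)$ is a corner of $\M$, and we take $\iota$ to be the inclusion and $E_\nu$ the compression.

In the second case we may assume, after compression, that $\M$ is of type III. By Takesaki's
structure theorem \cite[Chapter XII]{Ta},
$\M\cong\cS\rtimes_\theta\bR\subseteq\cS\vt\B(L^2(\bR))$ with $\cS$ semifinite. The algebra $\cS$ is
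not injective, since crossed products by $\bR$ preserve injectivity \cite{Co}. Choose $f$ as above.
Let $\iota$ be the restriction to $f\cS f$ of the canonical embedding,
$(\iota(x)\xi)(s)=\theta_{-s}(x)\xi(s)$. Let $\omega_\nu$ be the vector state of
$\sqrt\nu\,1_{[0,1/\nu]}\in L^2(\bR)$, and put $E_\nu:=f(\id\otimes\omega_\nu)(\cdot)f$. Then
\[
E_\nu(\iota(x))=\nu\int_0^{1/\nu}f\theta_{-s}(x)f\,ds\ \longrightarrow\ x,\qquad x\in f\cS f.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{L-lock}}\label{Sec-C}

We use two standard results. Haagerup's Cauchy--Schwarz inequality \cite[Lemma 2.4]{Ha} states that
\[
\Bigl\|\sum_jx_j\otimes v_j\Bigr\|\le
\Bigl\|\sum_jx_j\otimes\overline{x_j}\Bigr\|^{1/2}\Bigl\|\sum_jv_j\otimes\overline{v_j}\Bigr\|^{1/2}
\]
in minimal tensor norms. Wittstock's decomposition theorem \cite[Theorem 8.5]{Pa} states that for a
Hermitian completely bounded map $\chi$ from a unital $C^*$-algebra into $\B(\cH)$ there is a CP map
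$\chi'$ into $\B(\cH)$ such that $\chi'-\chi$ is CP and $\|\chi'\|\le\|\chi\|_{cb}$.

\begin{proof}
{\it Step 1: the unitaries.}\enspace
Put $C:=\sqrt m+1$. Choose $x\in(0,1)$ and $\kappa>0$ with $x^{-\kappa}(1+Cx)\le e^\eps$. Then choose
$\eta\in(0,1)$ with $2\eta^\kappa\le\theta$, and put $\delta:=\eta^2/m^2$.

Let $u$ be a uniformly random sign times a product of $N$ independent uniform samples from
$w_1,\dots,w_l$. Then $\bE u=0$ and
$\bE\,u\otimes\overline u=(l^{-1}\sum_jw_j\otimes\overline{w_j})^N$. Take $N$ so large that the last
operator has norm at most $\delta$. Let $u_1,\dots,u_m$ be independent copies of $u$, let $W$ be the
$m\times m$ Fourier matrix, and put $U:=\mathrm{diag}(u_1,\dots,u_m)W$. The underlying probability
space is finite and uniform, and we identify it with $[J]$. For fixed $i$,
\begin{align}\label{F-z}
a_{j,i}a_{j,i}^*=1+\sum_{s\ne t}\zeta_{st}\,e_{st}\otimes u_su_t^*,
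\end{align}
with unimodular constants $\zeta_{st}$ that do not depend on $j$. Its average over $j$ is $1$. The
average over $i$ is $U_jU_j^*=1$. This proves (1).

{\it Step 2: one copy.}\enspace
Fix $i$. For $y:=e_{st}\otimes u_su_t^*$ with $s\ne t$, independence gives
$\|\bE\,y\otimes\overline y\|\le\delta^2$. The same bound holds for $R(y)$, because
$R\otimes\overline R$ is an anti-representation of the minimal tensor product. By Haagerup's
inequality, $\|\bE\,R(y)\otimes v\|\le\delta$ for every function $v$ on $[J]$ whose values are
contractive matrices. By \eqref{F-z}, the Hermitian map
\[
\chi:\ell^\infty([J])\to\B(\cH),\qquad
\chi(\lambda):=\frac1J\sum_j\lambda_j\bigl(R(a_{j,i}a_{j,i}^*)-1\bigr),
\]
therefore has $\|\chi\|_{cb}\le m^2\delta=\eta^2$. Wittstock's theorem gives positive operators
$b_j\in\B(\cH)$ with
\[
R(a_{j,i})^*R(a_{j,i})=R(a_{j,i}a_{j,i}^*)\le1+b_j,\qquad\bE\,b_j\le\eta^2.
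\]
So $\xi\oplus b_j^{1/2}\xi\mapsto R(a_{j,i})\xi$ extends to a contraction $\cH\oplus\cH\to\cH$. Its
two components give $R(a_{j,i})=G_{j,i}+F_{j,i}$ with $\|G_{j,i}\|\le1$ and
$F_{j,i}^*F_{j,i}\le b_j$. In particular $\|F_{j,i}\|\le C$ and $\bE\,F_{j,i}^*F_{j,i}\le\eta^2$.

{\it Step 3: $n$ copies.}\enspace
Expand $\bigotimes_t(G_{j_t,i_t}+F_{j_t,i_t})=\sum_{S\subseteq[n]}K_S$, where $K_S$ has the factors
$F$ exactly at the positions in $S$. Let $G_{\bj,\bi}$ be the sum over $|S|\le\kappa n$, and
$F_{\bj,\bi}$ the remainder. Then
\[
\|G_{\bj,\bi}\|\le\sum_{s\le\kappa n}\binom nsC^s\le x^{-\kappa n}(1+Cx)^n\le e^{n\eps}.
\]
By independence of the $j_t$, $\bE\,K_S^*K_S\le\eta^{2|S|}$. The triangle inequality now gives, for
every unit vector $\xi$,
\[
(\bE\|F_{\bj,\bi}\xi\|^2)^{1/2}\le2^n\eta^{\kappa n}\le\theta^n.
\]
This proves (2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, Hypothesis testing with communication constraints,
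{\it IEEE Trans. Inform. Theory} {\bf 32} (1986), 533--542.

\bibitem{BWW} M. A. Ballester, S. Wehner and A. Winter, State discrimination with post-measurement
information, {\it IEEE Trans. Inform. Theory} {\bf 54} (2008), 4183--4198.

\bibitem{BST} M. Berta, V. B. Scholz and M. Tomamichel, R\'enyi divergences as weighted
non-commutative vector-valued $L_p$-spaces, {\it Ann. Henri Poincar\'e} {\bf 19} (2018), 1843--1867.

\bibitem{BO} N. P. Brown and N. Ozawa, {\it $C^*$-Algebras and Finite-Dimensional Approximations},
Amer. Math. Soc., 2008.

\bibitem{Co} A. Connes, Classification of injective factors, {\it Ann. of Math.} {\bf 104} (1976),
73--115.

\bibitem{CMW} T. Cooney, M. Mosonyi and M. M. Wilde, Strong converse exponents for a quantum channel
discrimination problem and quantum-feedback-assisted communication, {\it Comm. Math. Phys.}
{\bf 344} (2016), 797--829.

\bibitem{DJKR} I. Devetak, M. Junge, C. King and M. B. Ruskai, Multiplicativity of completely bounded
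$p$-norms implies a new additivity result, {\it Comm. Math. Phys.} {\bf 266} (2006), 37--63.

\bibitem{Du} F. Dupuis, Chain rules for quantum R\'enyi entropies, {\it J. Math. Phys.} {\bf 56}
(2015), 022203.

\bibitem{Ep} H. Epstein, Remarks on two theorems of E. Lieb, {\it Comm. Math. Phys.} {\bf 31} (1973),
317--325.

\bibitem{FH} T. Faulkner and S. Hollands, Approximate recoverability and relative entropy II:
2-positive channels of general v. Neumann algebras, arXiv:2010.05513.

\bibitem{GGPP} P. Ganesan, L. Gao, S. K. Pandey and S. Plosker, Quantum majorization on semi-finite
von Neumann algebras, {\it J. Funct. Anal.} {\bf 279} (2020), 108650.

\bibitem{Ha} U. Haagerup, Injectivity and decomposition of completely bounded maps, in
{\it Lecture Notes in Math.} {\bf 1132}, Springer, 1985, pp.~170--222.

\bibitem{HT} M. Hayashi and M. Tomamichel, Correlation detection and an operational interpretation of
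the R\'enyi mutual information, {\it J. Math. Phys.} {\bf 57} (2016), 102201.

\bibitem{Hi} F. Hiai, {\it Quantum $f$-Divergences in von Neumann Algebras}, Springer, 2021.

\bibitem{HM} F. Hiai and M. Mosonyi, Quantum R\'enyi divergences and the strong converse exponent of
state discrimination in operator algebras, {\it Ann. Henri Poincar\'e} {\bf 24} (2023), 1681--1724.

\bibitem{HMT} F. Hiai, M. Mosonyi and M. Tomamichel, Hockey stick $f$-divergences, arXiv:2607.08760.

\bibitem{JOPS} V. Jak\v si\'c, Y. Ogata, C.-A. Pillet and R. Seiringer, Quantum hypothesis testing and
non-equilibrium statistical mechanics, {\it Rev. Math. Phys.} {\bf 24} (2012), 1230002.

\bibitem{Je} A. Jen\v cov\'a, R\'enyi relative entropies and noncommutative $L_p$-spaces,
{\it Ann. Henri Poincar\'e} {\bf 19} (2018), 2513--2542.

\bibitem{JL} M. Junge and N. LaRacuente, Strong converse rate for asymptotic hypothesis testing in
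type III, arXiv:2507.07989.

\bibitem{KU} S. Kato and Y. Ueda, A remark on non-commutative $L^p$-spaces, {\it Studia Math.}
{\bf 275} (2024), 235--248.

\bibitem{KNTZ} H. Klauck, A. Nayak, A. Ta-Shma and D. Zuckerman, Interaction in quantum
communication, {\it IEEE Trans. Inform. Theory} {\bf 53} (2007), 1970--1982.

\bibitem{KN} B. K\"ummerer and R. Nagel, Mean ergodic semigroups on $W^*$-algebras,
{\it Acta Sci. Math. (Szeged)} {\bf 41} (1979), 151--159.

\bibitem{MO} M. Mosonyi and T. Ogawa, Quantum hypothesis testing and the operational interpretation
of the quantum R\'enyi relative entropies, {\it Comm. Math. Phys.} {\bf 334} (2015), 1617--1648.

\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, On quantum
R\'enyi entropies: a new generalization and some properties, {\it J. Math. Phys.} {\bf 54} (2013),
122203.

\bibitem{Og} Y. Ogata, A generalization of Powers--St\o rmer inequality, {\it Lett. Math. Phys.}
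{\bf 97} (2011), 339--346.

\bibitem{OP} M. Ohya and D. Petz, {\it Quantum Entropy and Its Use}, Springer, 1993.

\bibitem{Pa} V. Paulsen, {\it Completely Bounded Maps and Operator Algebras}, Cambridge Univ. Press,
2002.

\bibitem{Pi1} G. Pisier, Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps,
{\it Ast\'erisque} {\bf 247} (1998).

\bibitem{Pi2} G. Pisier, Simultaneous similarity, bounded generation and amenability,
arXiv:math/0508223.

\bibitem{SBT} D. Sutter, M. Berta and M. Tomamichel, Multivariate trace inequalities,
{\it Comm. Math. Phys.} {\bf 352} (2017), 37--58.

\bibitem{Ta} M. Takesaki, {\it Theory of Operator Algebras I--III}, Springer, 2002--2003.

\bibitem{TCR} M. Tomamichel, R. Colbeck and R. Renner, A fully quantum asymptotic equipartition
property, {\it IEEE Trans. Inform. Theory} {\bf 55} (2009), 5840--5847.

\bibitem{WWY} M. M. Wilde, A. Winter and D. Yang, Strong converse for the classical capacity of
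entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,
{\it Comm. Math. Phys.} {\bf 331} (2014), 593--622.

\end{thebibliography}

\end{document}
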